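# A sharp relation between radius and number of centers in regular classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classification problem on the grid $\{0,\dots,n-1\}^k$ is $\beta$-regular if each non-null category is a union of taxicab balls of radius at least $\beta$. We ask how many of these balls must be kept when a fraction $\varepsilon$ of the inputs may be lost. The worst-case answer is $n^{k-b}$, up to a lower-order term in the exponent, where $b$ is the largest dimension in which one ball around a corner covers all but a fraction $\varepsilon$ of the grid. For $\beta$ proportional to $k$, this gives $n^{k-\beta/(n-1)+o(k)}$ balls without error and $n^{k-2\beta/(n-1)+o(k)}$ balls for every fixed error $0<\varepsilon\le 1/2$. Thus, allowing errors doubles the effect of the radius, although the result remains exponentially larger than the volume of a ball suggests. For small errors, the same exponent governs the size of threshold networks and the number of examples needed for learning.

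**Keywords** Neural networks · Computational learning theory · Unions of balls · Isoperimetric inequalities

**Mathematics Subject Classification (2010)** 68Q32 · 05D05

## 1 Introduction

Many classifiers store a set of prototypes and give each input the category of a nearby prototype. Examples include condensed nearest neighbor rules [6], networks of ball-shaped units [14] and set covering machines [11]. Their cost depends on the number of prototypes, so it is important to know how many can be discarded.

Grillo [5] proposed a worst-case model of such problems. The inputs form a grid with $k$ coordinates and $n$ values per coordinate. A function is $\beta$-regular if it is constant on certain taxicab balls of radius at least $\beta$ and null elsewhere. That work studies the first layer of a network computing such a function. Its definition puts no limit on the set of centers, which may be almost as large as the grid. We ask the following question. *How many centers does a $\beta$-regular function need, if a fraction $\varepsilon$ of the inputs may be lost?*

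A natural guess is the size of the grid divided by the volume of a ball. The closest result that we know concerns $n=2$ and $\varepsilon=0$. Alon, Jin and Sudakov [2] proved that every intersection of Hamming balls of radius $t$ is the intersection of at most $2^{t+1}$ of them, and that this is optimal. Taking complements, a union of balls of radius $\beta$ in $\{0,1\}^k$ needs $2^{k-\beta}$ of them in the worst case.

Approximate results are known for other unions, such as DNF formulas of small width [10] and Gaussian halfspaces near the origin [4, 12]. For halfspaces at distance $r$, Nadimpalli [12] obtains $\exp(\tilde O(r^4/\varepsilon^2))$ shifted halfspaces. A Hamming ball of radius $\rho k$ with $\rho<1/2$ corresponds to $r=\Theta(\sqrt k)$, where a bound of that form exceeds the size of the cube. We know no sharp result for approximate unions of balls in a grid.

Our main result is the following. Let $M$ be the worst-case number of centers for an error $0\le\varepsilon\le1/2$. Let $b$ be the largest dimension in which the ball of radius $\beta$ around a corner misses at most a fraction $\varepsilon$ of the grid. For fixed $n$ and $k\ge b$,

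$$k-b-O(\sqrt\beta\,\log k)\le\log_nM\le k-b+O(\sqrt{\beta\log\beta}).$$

The upper bound only deletes balls from a given family. The parameter $b$ grows from about $\beta/(n-1)$ without error to about $2\beta/(n-1)$ with a fixed error. For example, if $n=2$ and $\beta=k/4$, we have these values up to factors $2^{o(k)}$.

| Volume guess | Any fixed error (this work) | No error [2] |
|---|---|---|
| $2^{(0.188\ldots)k}$ | $2^{k/2}$ | $2^{3k/4}$ |

At $\beta=k/2$, every union of Hamming balls is within error $1/k$ of the union of $2^{O(\sqrt{k\log k})}$ of them, while an exact representation can need $2^{k/2}$. We also treat the regime of [5], where $\beta$ and a small $\varepsilon$ are fixed and $k\to\infty$. There the volume guess is $\Theta(n^k/k^\beta)$, but a constant fraction of all inputs may be needed as centers.

The main tool is an isoperimetric inequality for the points lying on short paths from a center to a given set. It shows that a center with a small Voronoi cell is indispensable for only a tiny part of that cell. As a second contribution, we transfer the exponent to network size and sample size.

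Section 2 states the model and constructs the hard instances. Section 3 proves the geometric lemmas. Section 4 contains the theorems, and Section 5 discusses what remains open.

## 2 A model for classification by centers

Fix $n\ge2$, and let $A=\{0,\dots,n-1\}$, $S=A^k$ and $\mu=(n-1)/2$. We write $d(x,y)=\sum_i|x_i-y_i|$ and $B(C,r)=\{x:d(x,C)\le r\}$, where $d(x,C)=\infty$ if $C$ is empty. Radii are integers and $k,\beta\ge2$. Constants in $O(\cdot)$ depend only on $n$, and "$\beta$ is large" means that $\beta$ exceeds such a constant. Let $T$ be a set of categories containing the null category $\emptyset$. The *support* of $f:S\to T$ is $\{x:f(x)\ne\emptyset\}$.

**Definition 1** A ball is *admissible* for $f$ if its radius is at least $\beta$ and $f$ is constant and non-null on it. The function $f$ is *$\beta$-regular* if its admissible balls cover its support.

This is the notion of [5], with the spacing of $A$ scaled to one.

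**Definition 2** $M(k,\beta,\varepsilon)$ is the least $M$ such that the support of every $\beta$-regular function can be covered, except for at most $\varepsilon|S|$ inputs, by at most $M$ admissible balls.

The selected balls define a $\beta$-regular function that differs from $f$ on at most a fraction $\varepsilon$ of $S$. Since $B(c,r)=B(B(c,r-\beta),\beta)$ for $r\ge\beta$, the support is always a union of admissible balls of radius exactly $\beta$.

**Definition 3** Let $\Sigma_a$ be a sum of $a$ independent uniform elements of $A$. For $0\le\varepsilon\le1/2$, we set

$$b(\beta,\varepsilon)=\max\{a\ge0:\Pr(\Sigma_a>\beta)\le\varepsilon\}.$$

We write $b$ when the arguments are clear. We have $b\ge b(\beta,0)=\lfloor\beta/(n-1)\rfloor$. The symmetry of $\Sigma_a$ around $\mu a$ and Hoeffding's inequality give, respectively,

$$\mu b<\beta+1,\qquad b\ge\beta/\mu-O\big(\sqrt{\beta\log(1/\varepsilon)}\big)\quad(\varepsilon>0).\tag{1}$$

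For $\theta>1$, we define $m=m(\theta)$ and $q=q(\theta)>1$ by

$$m=\frac{1+\theta+\dots+\theta^{n-1}}{n}=n^{q-1}.$$

Notice that $\theta^{1/2}\le\theta^\mu\le m\le\theta^{2\mu}$. Throughout, $K=\lceil3n\sqrt{\beta\ln\beta}\rceil$. The first lemma is the usual converse of the Chernoff bound.

**Lemma 1** *Let $\beta$ be large, $\mu a\le\beta+1$ and $2\mu a>\beta+K$. There is $\theta>1$ such that $\theta^K\ge\beta^9$ and*

$$\Pr(\beta<\Sigma_a<\beta+2K)\ge\tfrac34\,m^a\theta^{-\beta-2K}.$$

*Proof* Give $j\in A$ the probability $\theta^j/(nm)$. As a function of $\ln\theta$, the mean of this law increases from $\mu$ towards $2\mu$. Its derivative is the variance, which is at most $\mu^2$. Choose $\theta$ so that the mean is $(\beta+K)/a$. Then

$$K\ln\theta\ge\frac{K(\beta+K-\mu a)}{\mu^2a}\ge\frac{K^2}{2\mu(\beta+1)}\ge9\ln\beta.$$

Under the new law, the sum has variance at most $\mu^2a\le K^2/4$. By Chebyshev's inequality, it lies in $(\beta,\beta+2K)$ with probability at least $3/4$. Finally, the original probability of a value $s$ is its new probability multiplied by $m^a\theta^{-s}$. □

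The hard instances come from the following objects.

**Definition 4** A *shell* in $A^a$ is a set $L=\{v:d(v,Y)=r\}$, where $Y\subseteq A^a$ and $r\ge\beta$. Its *density* is $|L|/n^a$.

Given a shell with $a\le k$ and a set $Z\subseteq A^{k-a}$, let $f_Z$ be $1$ on $B(Y\times Z,r)$ and null elsewhere. This function is $\beta$-regular. As $d((v,u),Y\times Z)=d(v,Y)+d(u,Z)$, we have

$$f_Z(v,u)=1\iff u\in Z\qquad\text{for all }v\in L.\tag{2}$$

Thus, regularity imposes no restriction on the last $k-a$ coordinates over the shell. We need a dense shell in a low dimension.

**Lemma 2** *There is $\varepsilon_0\in(0,1/2]$, depending only on $n$, with the following property. If $\beta$ is large and $0\le\varepsilon\le\varepsilon_0$, then some $A^a$ with $a\le b+O(K+\varepsilon\beta)$ contains a shell of density greater than $10\varepsilon$.*

*Proof* Suppose first that $a=b+1+6K$ satisfies $\mu a\le\beta$. Let $p=\Pr(\Sigma_{b+1}>\beta)>\varepsilon$. As $p>0$, we have $2\mu(b+1)>\beta$, so Lemma 1 applies to $a$. Markov's inequality gives $p\le m^{b+1}\theta^{-\beta}$, and $m^{6K}\ge\theta^{3K}$. Therefore

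$$\Pr(\beta<\Sigma_a<\beta+2K)\ge\tfrac34\,\theta^Kp\ge\tfrac34\,\beta^9p.$$

Some $r>\beta$ then has $\Pr(\Sigma_a=r)\ge3\beta^9p/(8K)>10\varepsilon$, and we take $Y=\{0\}$.

In the remaining case $\beta/\mu\le b+O(K)$. We choose $Y$ at random, in the spirit of Nazarov's polytopes of large perimeter [13]. Let $0<\eta\le1/2$ and $\lambda=1-\eta$. Put $w_0=w_{n-1}=1/(1+\lambda)$, and $w_j=(1-\lambda)/(1+\lambda)$ for the other $j\in A$. Summing geometric series gives

$$\sum_{j\in A}w_j\lambda^{|i-j|}=1\qquad\text{for all }i\in A.$$

These numbers are the weighting of a path in the sense of Leinster [8].

Let $a$ be the least integer with $\lambda^{n-1}\mu a-n\sqrt a\ge\beta$. Then $a=\beta/\mu+O(\eta\beta+\sqrt\beta)$. Write $w(y)=\prod_iw_{y_i}$. For $v\in A^a$, let $D_v=d(v,y)$, where $y\in A^a$ is drawn with probability $w(y)\lambda^{d(v,y)}$. The coordinates of $y$ are independent, and each takes both values $0$ and $n-1$ with probability at least $\lambda^{n-1}/2\ge2^{-n}$. This has two consequences.

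1. For uniform $v$, the variable $D_v$ is a sum of $a$ independent terms, each with mean at least $\lambda^{n-1}\mu$ and variance at most $\mu^2$. It lies within $n\sqrt a$ of its mean with probability at least $3/4$. Hence some integer $r\ge\beta$ has $\mathbb E_v\Pr(D_v=r)\ge1/(4n\sqrt a)$.

2. Call $v$ typical if at least $a/n$ of its coordinates lie in $\{0,n-1\}$. At most a fraction $e^{-2a/n^2}$ of the points is not typical. The Kolmogorov–Rogozin inequality [15] says that a sum of independent integer variables with largest atoms $p_i$ has atoms of size $O((\sum_i(1-p_i))^{-1/2})$. Thus $\max_l\Pr(D_v=l)=O(a^{-1/2})$ for typical $v$.

Put $\tau=\eta\sqrt a$, and include each $y$ in $Y$ independently with probability $1-\exp(-\tau\lambda^rw(y))$. Then $\Pr(d(v,Y)>j)=e^{-\Lambda_j}$, where

$$\Lambda_j=\tau\sum_{l\le j}\lambda^{r-l}\Pr(D_v=l).$$

For typical $v$ we have $\Lambda_r\le(\tau/\eta)\,O(a^{-1/2})=O(1)$. Moreover,

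$$\Pr(d(v,Y)=r)=e^{-\Lambda_{r-1}}-e^{-\Lambda_r}\ge e^{-\Lambda_r}\,\tau\Pr(D_v=r).$$

Averaging over $v$, the expected density of the shell is at least

$$e^{-O(1)}\,\eta\sqrt a\left(\frac1{4n\sqrt a}-e^{-2a/n^2}\right)\ge c_0\eta,$$

for a constant $c_0\in(0,1]$ depending only on $n$. We finish by taking $\varepsilon_0=c_0/40$ and $\eta=\max\{20\varepsilon/c_0,1/\beta\}$. □

## 3 Considerations about taxicab geometry

In this section $\theta>1$ is arbitrary. A point $z$ is *between* $y$ and $x$ if $d(y,z)+d(z,x)=d(y,x)$, that is, if each $z_i$ lies between $y_i$ and $x_i$.

**Definition 5** A set $V$ is *star-shaped* around $y$ if it contains every point between $y$ and any $x\in V$.

The star shape of Voronoi cells is a familiar tool in coding theory [16]. The next lemma is a moment inequality of Kruskal–Katona type. It follows by a standard kind of induction on the dimension; compare [7].

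**Lemma 3** *If $V\subseteq A^j$ is star-shaped around $y$, then $\sum_{x\in V}\theta^{d(y,x)}\le|V|^q$.*

*Proof* The function $\theta^{e^u}-1=\sum_{l\ge1}(\ln\theta)^le^{lu}/l!$ is log-convex in $u$. Hence $\ln\big((\theta^{e^u}-1)/(\theta-1)\big)$ is convex. It equals $0$ at $u=0$ and $q\ln n$ at $u=\ln n$, so

$$1+\theta+\dots+\theta^{i-1}\le i^q\qquad(1\le i\le n).\tag{3}$$

The case $j=0$ is trivial. For $j\ge1$, let $v_s$ be the size of the section of $V$ with last coordinate $s$. Each section is star-shaped. For each integer $t\ge1$, the set $I_t=\{s:v_s\ge t\}$ is empty or is an interval containing $y_j$. Consider the norm

$$\|v\|=\Big(\sum_{s\in A}\theta^{|s-y_j|}|v_s|^q\Big)^{1/q}.$$

By (3), $\|\mathbf 1_{I_t}\|\le|I_t|$. The induction hypothesis and the triangle inequality for $v=\sum_t\mathbf 1_{I_t}$ give

$$\sum_{x\in V}\theta^{d(y,x)}\le\|v\|^q\le\Big(\sum_t|I_t|\Big)^q=|V|^q.\qquad\square$$

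For a non-empty $P\subseteq A^i$, let $\bar d(P)$ be the mean of $d(z,P)$ over uniform $z\in A^i$. The next lemma is the martingale bound of Alon, Boppana and Spencer [1], specialized to paths.

**Lemma 4** *Every non-empty $P\subseteq A^i$ satisfies $|P|\,\theta^{\mu i+\bar d(P)}\le n^{qi}$.*

*Proof* Let $g_0\le\dots\le g_{n-1}$ be the sorted values of a $1$-Lipschitz function on $A$ with mean zero. Consecutive values differ by at most one, so $s-\mu-g_s$ is non-decreasing in $s$ and has sum zero. By convexity and Chebyshev's sum inequality,

$$\sum_s\big(\theta^{s-\mu}-\theta^{g_s}\big)\ge\ln\theta\sum_s\theta^{g_s}(s-\mu-g_s)\ge0.$$

Thus the mean of $\theta^{g_s}$ is at most $m\theta^{-\mu}$. Exposing one coordinate at a time, every $1$-Lipschitz $g$ on $A^i$ satisfies $\mathbb E\,\theta^{g-\mathbb Eg}\le(m\theta^{-\mu})^i$. For $g=-d(\cdot,P)$, the left side is at least $|P|n^{-i}\theta^{\bar d(P)}$. □

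Lemma 3 controls points far from a center. However, a ball can also be the only one that covers some points deep in its interior. The following lemma treats all positions together and is the main step of this work.

**Lemma 5** *Let $y\in S$, $P\subseteq B(y,\beta)$ and*

$$E=\{z\in S:\ d(y,z)+d(z,x)\le\beta\text{ for some }x\in P\}.$$

*If $(\beta+1)|E|<n^k$, then*

$$|P|\le(2\beta+1)\,\theta^{\,n-1-\beta}\big((\beta+1)|E|\big)^q.$$

*Proof* Assume that $P$ is non-empty. The idea is to spend the unused length of a path from $y$ to $P$ on randomizing its first coordinates.

For $0\le i\le k$, write $x=(x_{\le i},x_{>i})$. For $u\in A^{k-i}$, let $P_u=\{v\in A^i:(v,u)\in P\}$. When $P_u$ is non-empty, define

$$g_i(u)=\mu i+\bar d(P_u)+d(y_{>i},u).$$

*Claim.* If $g_i(u)\le\beta$ and $u'$ is between $y_{>i}$ and $u$, then $(z,u')\in E$ for at least $n^i/(\beta+1)$ points $z\in A^i$.

Indeed, consider the non-negative integer

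$$\psi(z)=d(y_{\le i},z)+d(z,P_u)+d(y_{>i},u).$$

A uniform element of $A$ has mean distance at most $\mu$ from any fixed element, so $\mathbb E\psi\le g_i(u)\le\beta$. By Markov's inequality, $\Pr(\psi\le\beta)\ge1/(\beta+1)$. If $v\in P_u$ is nearest to $z$, then

$$d\big(y,(z,u')\big)+d\big((z,u'),(v,u)\big)=\psi(z).$$

This proves the claim.

Now fix $x\in P$ and follow the sequence $g_i(x_{>i})$. Its first term is $d(y,x)\le\beta$. Its last term exceeds $\beta$, since otherwise the claim with $i=k$ would contradict the hypothesis on $|E|$. Also,

$$P_{x_{>i+1}}\supseteq P_{x_{>i}}\times\{x_{i+1}\},$$

so the term $\bar d$ increases by at most $\mu$ in each step. Hence the sequence increases by at most $2\mu$ in each step. It follows that, for some $i$, the suffix $x_{>i}$ belongs to

$$Q_i=\{u\in A^{k-i}:P_u\text{ is non-empty and }\beta-2\mu<g_i(u)\le\beta\}.$$

The set $Q_i$ is empty unless $\mu i\le\beta$, which leaves at most $2\beta+1$ indices.

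Let $H_i$ be the set of points between $y_{>i}$ and some element of $Q_i$. It is star-shaped and contains $Q_i$, and the claim gives $n^i|H_i|\le(\beta+1)|E|$. Applying Lemma 4 and then Lemma 3,

$$\theta^{\beta-2\mu}\sum_{u\in Q_i}|P_u|\le\sum_{u\in Q_i}|P_u|\theta^{g_i(u)}\le n^{qi}\sum_{u\in Q_i}\theta^{d(y_{>i},u)}\le\big(n^i|H_i|\big)^q\le\big((\beta+1)|E|\big)^q.$$

Summing over $i$ completes the proof. □

## 4 Results

We begin with an explicit bound for arbitrary unions of balls. Its error term does not depend on $k$.

**Theorem 1** *Let $C\subseteq S$ and $0\le a\le k$. There is $C'\subseteq C$ with $|C'|\le(\beta+1)n^{k-a}$ such that, for every $\theta>1$,*

$$\frac{|B(C,\beta)\setminus B(C',\beta)|}{|S|}\le2(\beta+1)^3\,\theta^{\,n-1-\beta}\,m(\theta)^a.\tag{4}$$

*Proof* We delete centers one at a time. For a current center $y$, let $V(y)$ be the set of points of $B(y,\beta)$ that are strictly closer to $y$ than to every other current center. While some $y$ has $(\beta+1)|V(y)|<n^a$, delete it and recompute the cells. Let $C'$ be the final set. Its cells are disjoint and have size at least $n^a/(\beta+1)$, which gives the bound on $|C'|$.

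Consider the deletion of $y$. Let $P$ be the set of points that become uncovered, and define $E$ as in Lemma 5. Suppose that $x\in P$ and $d(y,z)+d(z,x)\le\beta$. If another current center $y'$ had $d(y',z)\le d(y,z)$, then $d(y',x)\le\beta$ and $x$ would remain covered. Therefore $E\subseteq V(y)$.

In particular $(\beta+1)|E|<n^a\le n^k$, so Lemma 5 applies. As $q>1$ and $n^{a(q-1)}=m^a$, it gives

$$|P|\le(2\beta+1)(\beta+1)\,\theta^{\,n-1-\beta}m^a\,|V(y)|.\tag{5}$$

Let $\Phi=\sum_{z\in S}\min\{d(z,C''),\beta+1\}$, where $C''$ is the current set of centers. Deleting $y$ increases $\Phi$ by at least $|V(y)|$. Since $0\le\Phi\le(\beta+1)|S|$, the sizes $|V(y)|$ over all deletions sum to at most $(\beta+1)|S|$. Summing (5) gives (4). □

The next theorem answers our question. We write $t_+=\max\{t,0\}$.

**Theorem 2** *Let $0\le\varepsilon\le1/2$, $b=b(\beta,\varepsilon)$ and $M=M(k,\beta,\varepsilon)$. Then*

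*(i) $\log_nM\le(k-b)_++O(\sqrt{\beta\log\beta})$, using balls of radius exactly $\beta$;*

*(ii) $\log_nM\ge(k-b)_+-O(\sqrt{\beta\log\beta}+\varepsilon\beta)$, if $\varepsilon\le\varepsilon_0$;*

*(iii) $\log_nM\ge(k-b)_+-O(\sqrt\beta\,\log k)$.*

*The lower bounds hold with a single non-null category.*

*Proof* We may assume that $\beta$ is large. For bounded $\beta$, part (i) follows from $M\le n^k$. The lower bounds below do not use the radii of the covering balls, so for bounded $\beta$ we can take the functions built for a larger constant. As $M\ge1$, each lower bound is also trivial when $k$ is less than the dimension $a$ used in its proof.

(i) Write the support as $B(C,\beta)$, with all these balls admissible. Apply Theorem 1 with $a=\min\{k,b-8K\}$. We have $m^a\le m^b\theta^{-4K}$ and $n-1\le K$. Thus, for every $\theta>1$, the lost fraction is at most

$$2(\beta+1)^3\,m^b\,\theta^{-\beta-3K}.\tag{6}$$

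If $2\mu b\le\beta+K$, then $m^b\le\theta^{\beta+K}$ and (6) tends to zero as $\theta\to\infty$, so nothing is lost. Otherwise Lemma 1 applies to $b$, by (1). It supplies $\theta$ with $\theta^K\ge\beta^9$ and

$$m^b\theta^{-\beta-2K}\le\tfrac43\Pr(\Sigma_b>\beta)\le\tfrac43\varepsilon.$$

Then (6) is at most $\frac83(\beta+1)^3\beta^{-9}\varepsilon\le\varepsilon$. In both cases $M\le(\beta+1)n^{(k-b)_++8K}$.

(ii) Take the shell $L\subseteq A^a$ of Lemma 2, with density $\sigma>10\varepsilon$. Let $Z$ consist of the points of $A^{k-a}$ with even coordinate sum. Then $|Z|\ge n^{k-a}/2$, and no two points of $Z$ are adjacent.

Suppose that a ball $B((c,u),\rho)$ lies in the support of $f_Z$ and contains $(v,u')$ with $v\in L$. By (2), the connected set $B(u,\rho-d(c,v))$ lies in $Z$. It is therefore a single point, and $u'=u$. Hence each admissible ball meets at most one of the sets $L\times\{u'\}$ with $u'\in Z$. This gives $\sigma n^a(|Z|-M)\le\varepsilon n^k$, and so $M\ge n^{k-a}/4$.

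(iii) We may assume that $k>b$. Then $k>\beta/n$ and $K=O(\sqrt\beta\log k)$. If $\varepsilon\le\beta^{-1/2}$, the result follows from (ii). Otherwise, (1) shows that $a=\lceil\beta/\mu\rceil$ satisfies $a\le b+O(K)$.

Put $t=\lceil n\sqrt a\rceil$ and $r=\lfloor\mu a\rfloor+t$, so that $\beta\le r<2\mu a$. Write $|v|$ for the coordinate sum of $v\in A^a$. Let $f$ be $1$ on

$$B(\{0\}^a\times A^{k-a},r)=\{(v,u):|v|\le r\}$$

and null elsewhere. By Chebyshev's inequality, the set $R=\{v:r-2t\le|v|\le r\}$ has density at least $3/4$.

A ball $B((c,u),\rho)$ inside the support has $|c|+\rho\le r$, because $r<2\mu a$. If it contains $(v,u')$ with $v\in R$, then

$$d(u,u')\le\rho-(|v|-|c|)\le2t.$$

It therefore meets at most $(2k+1)^{2t}$ of the sets $R\times\{u'\}$. An error of at most $1/2$ requires meeting at least a third of these sets. Hence $M\ge\frac13n^{k-a}(2k+1)^{-2t}$. □

For example, take $n=2$, $\beta=\rho k$ with $0<\rho\le1/2$, and $\varepsilon=2^{-\gamma k}$ with $0<\gamma\le\rho$. Let $h$ be the binary entropy. The usual binomial tail estimate gives $M=2^{(1-\alpha)k+o(k)}$, where $\alpha\in[\rho,2\rho]$ solves $\alpha(1-h(\rho/\alpha))=\gamma$. This describes the whole passage from exact to approximate representation.

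Parts (i) and (iii) agree up to $o(\beta)$ whenever $\log k=o(\sqrt\beta)$. For much larger $k$, the term $\varepsilon\beta$ in (ii) cannot be removed.

**Theorem 3** *Let $n=2$ and $0<\varepsilon\le1/2$. If $\beta$ is sufficiently large in terms of $\varepsilon$, and $k$ is sufficiently large in terms of $\beta$ and $\varepsilon$, then $M(k,\beta,\varepsilon)\le2^{k-(2+\varepsilon/3)\beta}$.*

*Proof* Let $a=\lfloor(2+\varepsilon/2)\beta\rfloor$ and $D=\binom a{\beta-1}\le\binom a\beta$. The inequality $h(p)\ge4p(1-p)$ gives

$$\log_2D\ge\Big(2+\frac{\varepsilon}{2+\varepsilon/2}\Big)\beta-O(\log\beta)\ge(2+\varepsilon/3)\beta.$$

Write the support as $B(C,\beta)$, as before. Keep selecting balls that cover at least $D$ new points. At most $2^k/D$ balls are selected. Let $X$ be the remaining part of the support, so that each ball of the family contains fewer than $D$ points of $X$.

Let $X'=\{x\in X:d(x,C)\le\beta-2\}$. If a point has a neighbor in $X'$, then all its neighbors lie in one ball of the family. Every point therefore has fewer than $D$ neighbors in $X'$. By counting edges, $X'$ has density at most $D/k$.

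Now let $j\in\{\beta-1,\beta\}$. Assign each point of $S$ to its nearest center in $C$, breaking ties by a fixed order. The triangle inequality shows that the cells are star-shaped. Translate the center of a cell to $0$. The points of $X$ in that cell at distance $j$ form a family $P$ of $j$-element sets. If it is non-empty, write $|P|=\binom tj$ with real $t\in[j,a]$.

Lovász's form of the Kruskal–Katona theorem [9, Problem 13.31] states that the members of $P$ have at least $\binom t{j-i}$ distinct subsets of size $j-i$. All these subsets lie in the cell. As $\binom t{j-i}/\binom tj$ is non-increasing in $t$, the cell has size at least

$$|P|\sum_{i=0}^j\binom a{j-i}\Big/\binom aj.$$

When $\beta\to\infty$, the $i$-th term of this sum tends to $(1+\varepsilon/2)^{-i}$. These limits sum to $1+2/\varepsilon$, so the sum eventually exceeds $2/\varepsilon$. Adding over the cells and both values of $j$, the density of $X\setminus X'$ is at most some $\varepsilon'<\varepsilon$ that is independent of $k$. It suffices to take $k\ge D/(\varepsilon-\varepsilon')$. □

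Finally, we show that representations other than balls are not much more economical. Let $T=\{1,\emptyset\}$.

- $W(k,\beta,\varepsilon)$ is the least positive $W$ such that every $\beta$-regular function is approximated within error $\varepsilon$ by a feed-forward threshold network with at most $W$ connections. Depth and weights are unrestricted.
- $N(k,\beta,\varepsilon)$ is the least positive number of independent uniform labeled examples from which some algorithm learns every $\beta$-regular function with expected error at most $\varepsilon$.

**Theorem 4** *For $0\le\varepsilon\le\varepsilon_0$,*

$$\big|\log_nW(k,\beta,\varepsilon)-(k-b)_+\big|=O\big(\sqrt{\beta\log\beta}+\varepsilon\beta+\log k\big).$$

*For $1/\beta\le\varepsilon\le\varepsilon_0$,*

$$\Big|\log_nN(k,\beta,\varepsilon)-\Big(k-\frac{2\beta}{n-1}\Big)_+\Big|=O\big(\sqrt{\beta\log\beta}+\varepsilon\beta\big).$$

*Proof* For the upper bound on $W$, use the unary first layer of [5], whose units test $x_i\ge j$ for $1\le j<n$. Each distance $d(x,c)$ is an affine function of their outputs. One further unit per ball and one output unit give $O(kM)$ connections, and Theorem 2(i) applies.

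For the upper bound on $N$, let $\mathcal H$ be the class of unions of at most $M'$ balls of radius $\beta$. By (1) and Theorem 2(i), we can choose $M'\le n^k$ with $|\log_nM'-(k-\beta/\mu)_+|=O(K)$ so that $\mathcal H$ approximates every target within $\varepsilon/2$. Then

$$\ln|\mathcal H|\le M'\ln(en^k/M')=O(\beta M').$$

By Hoeffding's lemma, a minimizer of the empirical error over $\mathcal H$ has expected error at most $\varepsilon/2+\sqrt{2\ln(2|\mathcal H|)/N}$. Thus $N=O(\beta^3M')$ examples suffice.

For the lower bounds, take the shell of Lemma 2, with density $\sigma>10\varepsilon$. As before, we may assume that $\beta$ is large and $a\le k$. Put $J=n^{k-a}$, and choose $Z\subseteq A^{k-a}$ uniformly at random. Fix any $g:S\to T$, and let

$$e_u=n^{-a}\,|\{v\in L:g(v,u)\ne f_Z(v,u)\}|.$$

By (2), the variables $e_u$ are independent, lie in $[0,\sigma]$ and have mean $\sigma/2$. The error of $g$ is at least their average. Hoeffding's inequality gives

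$$\Pr_Z\big(g\text{ approximates }f_Z\text{ within }\sigma/4\big)\le e^{-J/8}.\tag{7}$$

Hence the networks with at most $W$ connections must compute at least $e^{J/8}$ functions. We count them as in [3]. Such a network has at most $W+1$ useful units, and there are $(W+k)^{O(W)}$ ways of wiring them. Once its predecessors are fixed, a unit with $j$ inputs computes one of at most $(n^k+1)^{j+1}$ functions on $S$, by Sauer's lemma for halfspaces. For $W\le n^k$ this gives $e^{O(kW)}$ functions in total. Therefore $W=\Omega(J/k)$.

For learning, fix the positions of the $N$ examples and the random choices of the algorithm. There are then at most $2^N$ possible outputs. If $2^Ne^{-J/8}\le1/2$, then (7) shows that the error, averaged over $Z$, is at least $\sigma/8>\varepsilon$. Thus $N+1>J/8$. Both lower bounds now follow from $a\le b+O(K+\varepsilon\beta)$ and (1). □

## 5 Conclusions

In the worst case, regularity with radius $\beta$ has the same effect on the number of centers as removing $b(\beta,\varepsilon)$ coordinates from the input. This is about $\beta/(n-1)$ coordinates for exact classification and twice as many for approximate classification. Theorem 1 can also be read as a quantitative Helly theorem for Hamming balls, which extends the binary case of [2] to every error, up to the stated lower-order terms.

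For the model of [5], with $\beta$ and a small $\varepsilon$ fixed, regularity saves only a constant factor over a table of all inputs. When $\beta$ is a fixed fraction of the diameter $k(n-1)$, and that fraction is less than one half, the numbers of centers, connections and examples remain exponential in $k$ for all sufficiently small fixed errors.

The following points remain open.

- For $n=2$, small fixed $\varepsilon$, large $\beta$ and $k\to\infty$, Theorems 2 and 3 give $M=2^{k-(2+\Theta(\varepsilon))\beta}$. What is the exact dependence on $\varepsilon$? The same question applies to the term $\varepsilon\beta$ in Theorem 4.
- For fixed $\varepsilon$ and $\beta$ proportional to $k$, what is the second-order term of $\log_nM$?
- Theorem 4 counts connections. What is the optimal number of units?
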